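\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}

\title{Exact recovery of dense bipartite networks from a one-mode projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bipartite network with $m$ actors and $n$ events is often available only through its one-mode projection $XX^\top$, which gives the degree of each actor and the number of events shared by each pair of actors. We consider independent binary edges whose probabilities are arbitrary but bounded away from $0$ and $1$. We prove that if $m\ge Cn/\log n$ and $n$ is large, then with probability at least $1-e^{-cm}$ the projection determines the network, up to relabelling the events, among all networks with at most $n$ events. The order $n/\log n$ is optimal: if $\log n\ll m\le c'n/\log n$, every estimator fails with probability tending to one. We also show that the two projections together determine the labelled network with high probability whenever $m,n\to\infty$. For covariate-adjusted models with bounded parameters and covariates, they are therefore asymptotically equivalent to the full data. The proof rests on an inverse theorem for inner products, derived from the polynomial Freiman--Ruzsa theorem. The results concern information; we do not give an efficient algorithm.
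\end{abstract}

\section{Introduction}

In a bipartite network each edge joins an actor to an event: an author to a paper, a legislator to a bill, a user to a movie. The network is recorded by an $m\times n$ binary matrix $X$. It is often stored or analysed only through its one-mode projection $XX^\top$, which counts the events shared by each pair of actors \cite{Breiger,Lo}. A standard warning is that projection discards information \cite{Latapy}. For instance, the events $\{1,2,3\},\{1\},\{2\},\{3\}$ have the same projection as the events $\{1,2\},\{1,3\},\{2,3\}$.

The warning matters for inference. Following work on one-mode networks \cite{CDS,Graham,Yan}, Wu, Wang and Yan \cite{WWY} study a bipartite model with one parameter per node and a regression coefficient for covariates. They assume that $m/n$ is bounded. Their moment estimator needs the degree of every event and the covariate totals over the edges, and neither is listed in $XX^\top$. We ask how much of a network generated by such a model is really lost.

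Several partial answers are known. Everett and Borgatti \cite{EB} argued that little is lost if both $XX^\top$ and $X^\top X$ are kept, and Kirkland \cite{Kirkland} constructed different networks for which both projections agree. For a single projection, the closest positive result comes from Odlyzko \cite{Odlyzko} and Kahn, Koml\'os and Szemer\'edi \cite{KKS}. They showed that the span of $n\le m-C$ uniform sign vectors in $\R^m$ typically contains no further sign vectors, apart from their negatives. Since a Gram matrix determines the column space, this settles the uniform case when $m\ge n+C$. Efficient algorithms exist for $n=O(\sqrt m)$ \cite{KT}, for sparse rows when there are many more rows than columns \cite{CSTZ}, and for sparse random hypergraphs with events of bounded size \cite{BGP}. For a dense network with $m\le n$, the column space is typically all of $\R^m$ and carries no information. We know of no earlier uniqueness theorem in this range, even for uniform square matrices.

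The same question arises in data privacy, where $XX^\top$ is the table of two-way marginals of $n$ individuals with $m$ binary attributes. The reconstruction attacks of \cite{KRSU} assume that all attributes but one are already known. Zhou et al.\ \cite{Zhou} compared the number of data sets with the number of tables and arrived at the order $n/\log n$. Such a count can disprove uniqueness but cannot prove it.

In this paper, we show that $n/\log n$ is the true order of the threshold for independent edges with probabilities bounded away from $0$ and $1$. Above the threshold, the projection determines the network up to the labels of the events, even when the events far outnumber the actors. In particular, when $m/n$ is bounded above and below, \emph{either} projection alone determines the network up to the labels of the other mode. No structure is assumed for the edge probabilities, and they need not be known.

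The difficulty is that a competing matrix may depend on $X$ in an arbitrary way, and there are too many competitors for a direct union bound. We first use an entropy argument to reduce the problem to two independent rows. We then prove that a relation between sign vectors which preserves inner products with probability $n^{-1/100}$ must agree substantially with a map that merely copies coordinates. This halves the distance from the competitor to a signed column permutation of the truth, and the step can be repeated.

Several ingredients are borrowed. The entropy argument is the correlation rounding of \cite{RT}. Rao and Yehudayoff \cite{RY} proved that inner products are anti-concentrated when the two vectors have more than half of the maximal entropy; our problem lies at or below that boundary. Passing to sums to cross the boundary goes back to Bourgain \cite{Bourgain}, and the use of the Freiman--Ruzsa conjecture for approximately orthogonal sets to work on approximate duality \cite{BLR}. Aaronson and Nguyen \cite{AN} proved a related rigidity theorem for maps that are assumed to be linear.

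Section 2 describes the model and Section 3 the estimator. Section 4 states the main theorems, Section 5 applies them to inference, and Section 6 discusses what remains open. All proofs are in the Appendix.

\section{A bipartite network model and its projections}

Let $X=(x_{ij})\in\{0,1\}^{m\times n}$, where $x_{ij}=1$ if actor $i$ takes part in event $j$. The \emph{actor projection} is $G=XX^\top$. It includes the diagonal, which lists the degrees of the actors. The \emph{event projection} is $X^\top X$.

\begin{condition}\label{c1}
The $x_{ij}$ are independent, and $p_{ij}=\P(x_{ij}=1)$ lies in $[\kappa,1-\kappa]$ for a constant $\kappa\in(0,1/2]$.
\end{condition}

\begin{example}[Covariate-adjusted model]\label{ex1}
The binary model of \cite{WWY} has
\[
p_{ij}=\Psi(\alpha_i+\beta_j+z_{ij}^\top\gamma),
\]
where $\Psi$ is a distribution function with $0<\Psi<1$, such as the logistic or the normal one. Condition \ref{c1} holds when the parameters and the covariates are bounded.
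\end{example}

\begin{example}[Latent variable models]
In dense block models, latent space models and graphon models, the edges are independent given the latent variables. Theorem \ref{t1} applies conditionally whenever the edge probabilities stay in $[\kappa,1-\kappa]$.
\end{example}

Permuting the columns of $X$ leaves $G$ unchanged. Hence $G$ can determine $X$ at best up to the labels of the events.

\section{Reconstruction by moment matching}

Let $\widehat X$ be a binary matrix with $m$ rows that solves
\begin{equation}\label{est}
\widehat X\widehat X^\top=G
\end{equation}
and has as few columns as possible. This estimator uses neither the $p_{ij}$ nor $n$. Once $\widehat X$ is available, any procedure designed for the full network can be applied to it. In Example \ref{ex1}, the moment estimator of \cite{WWY} solves
\begin{equation}\label{mom}
\sum_j(x_{ij}-p_{ij})=0,\qquad \sum_i(x_{ij}-p_{ij})=0,\qquad \sum_{i,j}z_{ij}(x_{ij}-p_{ij})=0
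\end{equation}
for all actors and events. Section 5 explains how to attach covariates to the recovered events.

\section{Asymptotic properties}

\subsection{Preliminaries}

Logarithms are natural, $h$ is the binary entropy function, and $\dist$ is the Hamming distance. For a matrix $S$, we write $S_R$ for its rows in $R$ and $S_{R,J}$ for the submatrix with rows $R$ and columns $J$. Positive constants $c,C$ depend only on $\kappa$ and may change from line to line. Numbered constants are fixed. Throughout, $n$ is large in terms of $\kappa$.

A \emph{$\kappa$-product law} on $\{\pm1\}^n$ has independent coordinates, each equal to $1$ with probability in $[\kappa,1-\kappa]$. A \emph{coordinate map} is a map $\sigma:\{\pm1\}^n\to\{\pm1\}^n$ each of whose output coordinates is constant or equals $\pm s_l$ for some $l$. Thus $\sigma(s)=Ms+b$, where each row of $M$ has at most one nonzero entry. The rank of $M$ over any field is its number of nonzero columns. We can therefore fix a signed permutation matrix $P_\sigma$ that differs from $M$ in at most $n-\rank M$ rows.

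A subset $A$ of an abelian group is a \emph{$K$-approximate group} if $0\in A=-A$ and $A+A$ is covered by at most $K$ translates of $A$. We use two results from additive combinatorics, in which $C$ is absolute and $K\ge2$.

\medskip\noindent\textbf{Weighted Balog--Szemer\'edi--Gowers theorem} \cite[Lemma 1.4.1]{Tao}.
\emph{Let $\nu$ be a symmetric probability mass function on a finite abelian group, with $\|\nu*\nu\|_2\ge\|\nu\|_2/K$. Then there is a $K^C$-approximate group $A$ with $|A|\le K^C\|\nu\|_2^{-2}$ such that some translate of $A$ has $\nu$-mass at least $K^{-C}$.}

\medskip\noindent\textbf{Polynomial Freiman--Ruzsa theorem over $\F_3$} \cite[Theorem 1.1]{GGMT}.
\emph{If $A\subset\F_3^N$ is nonempty and $|A+A|\le K|A|$, then $A$ is covered by at most $K^C$ cosets of a subspace $W$ with $|W|\le|A|$.}

\subsection{Exact recovery}

\begin{condition}\label{c2}
$m\ge C_0\,n/\log n$, where $C_0$ is a sufficiently large constant depending only on $\kappa$.
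\end{condition}

\begin{theorem}\label{t1}
Suppose that Conditions \ref{c1} and \ref{c2} hold and $n\ge n_0(\kappa)$. With probability at least $1-e^{-cm}$, every binary matrix $X'$ with at most $n$ columns and $X'X'^\top=XX^\top$ is a column permutation of $X$. In particular, $\widehat X$ equals $X$ up to the order of its columns.
\end{theorem}

Condition \ref{c2} cannot be improved except in its constant. Put $\bar h=(mn)^{-1}\sum_{i,j}h(p_{ij})$, and note that $\bar h\ge h(\kappa)$.

\begin{theorem}\label{t2}
Suppose that Condition \ref{c1} holds, $n\to\infty$, $m/\log n\to\infty$, and
\[
m\le(4-\epsilon)\,\bar h\,n/\log n
\]
for a fixed $\epsilon>0$. Then any function of $G$, even one that depends on the $p_{ij}$, equals $X$ up to a column permutation with probability tending to zero.
\end{theorem}

\begin{remark}
If all rows but one were known, recovering the last row would be the coin-weighing problem of Erd\H{o}s and R\'enyi \cite{ER}. That problem already needs order $n/\log n$ rows. Theorem \ref{t1} says that knowing none of the rows costs only a constant factor.
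\end{remark}

\subsection{An inverse theorem for inner products}

The main step towards Theorem \ref{t1} is the next result. For $w=(s,y)$ and $w'=(s',y')$ with $s,y,s',y'\in\Z^n$, write
\[
[w,w']=s^\top s'-y^\top y'.
\]
In the application, $s$ is a row of the true matrix in $\pm1$ coding and $y$ is the same row of a competitor.

\begin{theorem}\label{t3}
Let $n\ge n_0(\kappa)$ and $\Delta\ge n^{1/10}$. Let $w=(s,y)$ and $w'=(s',y')$ be independent random elements of $\{\pm1\}^n\times\{\pm1\}^n$. Suppose that the laws of $s$ and $s'$ are bounded pointwise by $e^\Delta p$ and $e^\Delta p'$, for $\kappa$-product laws $p$ and $p'$, and that
\[
\P([w,w']=0)\ge n^{-1/100}.
\]
Then the following hold, with $C_1=C_1(\kappa)\ge1$.
\begin{enumerate}
\item[(a)] Some coordinate map $\sigma$ satisfies $\P(y=\sigma(s))\ge e^{-C_1\Delta}$.
\item[(b)] If $y=\sigma(s)$ and $y'=\sigma'(s')$ almost surely, for coordinate maps $\sigma$ and $\sigma'$, then $\dist(\sigma(v),P_{\sigma'}v)\le C_1\Delta$ for every $v\in\{\pm1\}^n$.
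\end{enumerate}
\end{theorem}

\begin{remark}
Nothing is assumed about the dependence of $y$ on $s$. The loss is proportional to $\Delta$ even when $\Delta$ is much smaller than $n$. This is what allows the argument to be iterated.
\end{remark}

\section{Applications}

\subsection{Both projections}

The second projection restores the labels of the events. This confirms the view of Everett and Borgatti \cite{EB} for dense networks with independent edges, at every ratio of $m$ to $n$.

\begin{corollary}\label{co1}
Suppose that Condition \ref{c1} holds and $\min(m,n)\ge n_0(\kappa)$. With probability at least $1-e^{-c\min(m,n)}$, $X$ is the only binary $m\times n$ matrix with projections $XX^\top$ and $X^\top X$.
\end{corollary}

The reconstruction does not depend on the parameters, and the bound is uniform in them. Hence in Example \ref{ex1}, with known bounded covariates and a bounded parameter set, observing the two projections is asymptotically equivalent in Le Cam's sense to observing $X$.

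\subsection{One projection and event types}

Suppose that event $j$ has a known type $v_j$, and that $z_{ij}$ depends on $j$ only through $v_j$. The genre-based covariates in the MovieLens analysis of \cite{WWY} have this form. Let $N_{iv}=\sum_{j:v_j=v}x_{ij}$ be the number of events of type $v$ attended by actor $i$.

\begin{corollary}\label{co2}
Under the conditions of Theorem \ref{t1}, with probability at least $1-e^{-cm}$, the projection $G$ and the counts $N_{iv}$ determine $X$ up to permutations of events of the same type.
\end{corollary}

Such permutations only relabel the $\beta_j$ in \eqref{mom}. The estimates of $\gamma$ and of the contrasts $\alpha_i-\alpha_{i'}$ computed from $(G,N)$ therefore coincide with the full-data estimates with probability tending to one. Every limit theorem for the latter carries over. In the model without covariates there is a single type, and $G$ alone suffices.

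\section{Summary and discussion}

For independent binary edges with probabilities bounded away from $0$ and $1$, a one-mode projection loses only the event labels once the number of actors is a large multiple of $n/\log n$. No smaller order suffices. In this regime, releasing all exact two-way marginals of a binary data set discloses the data set up to the order of the individuals, to anyone with unlimited computing power.

Three questions remain. First, $C_0$ is not explicit. We conjecture that the constant $4\bar h$ of Theorem \ref{t2} is sharp when all $p_{ij}$ are equal. Second, we have no polynomial-time method for solving \eqref{est}, so projection may still hide the network computationally. Third, our results need exact counts and a fixed $\kappa$. They do not cover thresholded or noisy projections, or sparse networks.

\appendix
\section{Proofs}

\subsection{Three lemmas}

The first lemma is due to Odlyzko \cite{Odlyzko}.

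\begin{lemma}\label{l1}
Under a $\kappa$-product law, an affine subspace of codimension $r$ in $\R^n$ or $\F_3^n$ has probability at most $(1-\kappa)^r$. The same holds in $0/1$ coding.
\end{lemma}

\begin{proof}
On the subspace, some $r$ coordinates are functions of the others. Condition on the others.
\end{proof}

\begin{lemma}\label{l2}
Let $M\in\F_3^{n\times n}$, $b\in\F_3^n$ and $\mathcal E=\{s\in\{\pm1\}^n:Ms+b\in\{\pm1\}^n\}$. Suppose that $p(\mathcal E)\ge e^{-\Delta}$ for a $\kappa$-product law $p$ and some $\Delta\ge1$. Then $\mathcal E$ is a union of at most $e^{C\Delta}$ sets, on each of which $s\mapsto Ms+b$ agrees with a coordinate map.
\end{lemma}

\begin{proof}
Choose a set $K$ of rows and disjoint sets $I_1,I_2$ of columns, all of the same size $r$, such that $M_{K,I_1}$ and $M_{K,I_2}$ are invertible. Take $r$ as large as possible.

We first show that $r\le C\Delta$. Fix the coordinates outside $I_1\cup I_2$ so that $\mathcal E$ has conditional probability at least $e^{-\Delta}$. For $a=1,2$, draw two independent copies $s_{I_a},\tilde s_{I_a}$ of the coordinates in $I_a$. By two applications of the Cauchy--Schwarz inequality, all four resulting vectors lie in $\mathcal E$ with probability at least $e^{-4\Delta}$.

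Put $u_a=M_{K,I_a}(\tilde s_{I_a}-s_{I_a})$. If $u_{1j}$ and $u_{2j}$ are both nonzero, then $\{0,u_{1j}\}+\{0,u_{2j}\}=\F_3$, so one of the four outputs in row $j$ is zero. Hence $u_1$ and $u_2$ have disjoint supports on the above event. By Lemma \ref{l1}, $u_a$ vanishes on any given $t$ coordinates with probability at most $(1-\kappa)^t$. Fix $\theta\in(0,1/2]$ with $e^{h(\theta)}\le(1-\kappa)^{-1/4}$. The support of $u_1$ has size at most $\theta r$ with probability at most $e^{h(\theta)r}(1-\kappa)^{r/2}$. Since $u_1$ and $u_2$ are independent,
\[
e^{-4\Delta}\le(1-\kappa)^{r/4}+(1-\kappa)^{\theta r},
\]
and so $r\le C\Delta$.

For a row $j\notin K$, let $g_a=M_j-M_{j,I_a}M_{K,I_a}^{-1}M_K$. For $l\notin I_a$, the matrix $M_{K\cup\{j\},I_a\cup\{l\}}$ is invertible exactly when $g_{al}\ne0$. By maximality of $r$, one of $g_1,g_2$ has at most one nonzero entry outside $I_1\cup I_2$. Write $y=Ms+b$. Then $y_j$ is a function of $(y_K,s_{I_1\cup I_2})$ and of at most one further coordinate of $s$. Split $\mathcal E$ according to the at most $2^{3r}$ values of $(y_K,s_{I_1\cup I_2})$. On each part, every $y_j$ is a $\pm1$-valued function of a single sign, as required.
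\end{proof}

\begin{lemma}\label{l3}
Let $\mu$ be a law on $\{\pm1\}^n$ with $\mu\le e^\Delta p$, where $p$ is a $\kappa$-product law and $\Delta\ge1$. Let $q$ be odd with $3\le q\le n$, and let $L\ge q^2\log^2n$. Let $V_L=\sum_{a=1}^L(s_a-\tilde s_a)\bmod q$, where the $2L$ vectors are independent with law $\mu$. Then
\[
\max_v\P(V_L=v)\le q^{C\Delta-n}.
\]
\end{lemma}

\begin{proof}
Write $\mu(s)=\prod_j\mu_j(s_j\mid s_{<j})$, setting $\mu_j=p_j$ after a past of probability zero. For $0<\lambda\le1/2$,
\begin{equation}\label{tilt}
\mu(s)\le e^{\lambda\Delta}\prod_{j=1}^n\mu_j(s_j\mid s_{<j})^{1-\lambda}\,p_j(s_j)^\lambda .
\end{equation}
For a fixed past, the $j$th factor is a weight on $\{\pm1\}$ of total mass at most $1$. Call the step \emph{balanced} if $\mu_j(1\mid s_{<j})\in[\kappa/2,1-\kappa/2]$. At a balanced step, the normalised weight also gives $1$ a probability in this interval, because its log-odds lie between those of $\mu_j$ and $p_j$. At any other step, H\"older's inequality bounds the mass by $(\sum\sqrt{\mu_jp_j})^{2\lambda}\le e^{-c_1\lambda}$, with $c_1=c_1(\kappa)>0$. Take $\lambda=\log q/(c_1L)$, which is at most $1/2$ for large $n$.

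Fix the pasts of all $2L$ vectors. We claim that the choices of their $j$th coordinates which give the value $v_j$ have total weight at most $(1+1/n)/q$. If at least $L$ of the steps are unbalanced, all choices together have weight at most $e^{-c_1\lambda L}=1/q$. Otherwise at least $L$ steps are balanced. A balanced sign has Fourier coefficient at most $e^{-c/q^2}$ in modulus at each nonzero frequency modulo $q$. Fourier inversion then bounds the weight by $q^{-1}(1+qe^{-cL/q^2})\le(1+1/n)/q$.

Apply \eqref{tilt} to the $2L$ vectors and sum over the coordinates from $j=n$ down to $j=1$. This gives $\P(V_L=v)\le e^{2L\lambda\Delta}\,e\,q^{-n}\le q^{C\Delta-n}$.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

\emph{Step 1: a biased character.}
Let $q_0$ be the power of $3$ in $[2n^{1/100},6n^{1/100})$. Then $\P([w,w']\equiv0\bmod q_0)\ge n^{-1/100}$. By Fourier inversion, some nontrivial character of $\Z/q_0$ has mean at least $n^{-1/100}/2$ in modulus at $[w,w']$. Write this character as $\chi(x)=\exp(2\pi\mathrm iax/q)$, where $q=3^\ell$, $3\le q\le q_0$ and $3\nmid a$. Thus $|\E\chi([w,w'])|\ge1/n$.

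Let $U_L=\sum_{b=1}^L(w_b-\tilde w_b)\bmod q$, formed from independent copies of $w$, and let $\nu_L$ be its law. Define $U'_L$ and $\nu'_L$ from $w'$ in the same way. Put $L_0=\lceil q^2\log^2n\rceil$. Jensen's inequality gives
\[
\E\chi([U_L,w'])=\E_{w'}\big|\E_w\chi([w,w'])\big|^{2L}\ge n^{-2L}.
\]
Applying it again in the other variable gives
\begin{equation}\label{bias}
\E\chi([U_L,U'_{L_0}])\ge n^{-4LL_0}\ge e^{-\Delta},\qquad L_0\le L\le qL_0 .
\end{equation}
The last inequality holds because $4qL_0^2\log n\le n^{1/10}$ for large $n$.

We also need the following bound. If an integer $N\times N$ matrix $\Lambda$ has rank $r$ over $\F_3$, then for all functions $f,g$ on $(\Z/q)^N$,
\begin{equation}\label{lind}
\Big|\sum_{u,u'}f(u)g(u')\chi(u^\top\Lambda u')\Big|\le q^{N-r/2}\|f\|_2\|g\|_2 .
\end{equation}
Indeed, by orthogonality of characters, the matrix $(\chi(u^\top\Lambda u'))$ has squared operator norm $q^N|\ker\Lambda^\top|$, the kernel being taken modulo $q$. This kernel has at most $q^{N-r}$ elements, since some $r\times r$ minor is a unit.

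\medskip\noindent\emph{Step 2: an approximate group.}
The first $n$ coordinates of $U_L$ form the sum in Lemma \ref{l3}. Hence $\|\nu_L\|_2^2\le\max\nu_L\le q^{-n+C\Delta}$ for $L\ge L_0$, and likewise for $\nu'_L$. Combine \eqref{bias} with \eqref{lind} for $\Lambda=\operatorname{diag}(I,-I)$ and $N=r=2n$. This yields $e^{-\Delta}\le q^n\|\nu_L\|_2\|\nu'_{L_0}\|_2$, and therefore
\[
q^{-n-C\Delta}\le\|\nu_L\|_2^2\le q^{-n+C\Delta},\qquad L_0\le L\le qL_0 .
\]
Now $\nu_{2L}=\nu_L*\nu_L$, $2^\ell\le q$ and $q^{C\Delta}=3^{C\Delta\ell}$. So for some $L=2^jL_0$ with $0\le j<\ell$, we have $\|\nu_L*\nu_L\|_2\ge e^{-C\Delta}\|\nu_L\|_2$. The law $\nu_L$ is symmetric. The weighted Balog--Szemer\'edi--Gowers theorem gives a $K$-approximate group $A\subset(\Z/q)^{2n}$ with
\[
K\le e^{C\Delta},\qquad |A|\le q^{n+C\Delta},\qquad \max_x\nu_L(x+A)\ge e^{-C\Delta}.
\]

\noindent\emph{Step 3: reduction modulo $3$.}
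Let $\bar A\subset\F_3^{2n}$ be the reduction of $A$. Write $3\cdot B=\{3x:x\in B\}$, and put $B_1=A$ and $B_{j+1}=A+3\cdot B_j$. The set $A+3\cdot A$ lies in $A+A+A+A$, so it is covered by $K^3$ translates of $A$. By induction, $B_j$ is covered by $K^{3(j-1)}$ translates of $A$.

On the other hand, choose one representative in $A$ for each element of $\bar A$. The sums $\sum_{j=0}^{\ell-1}3^ja_j$ of such representatives lie in $B_\ell$, and they are distinct modulo $3^\ell$. Hence $|\bar A|^\ell\le K^{3\ell}|A|$, which gives $|\bar A|\le3^{n+C\Delta}$.

Since $|\bar A+\bar A|\le K|\bar A|$, the polynomial Freiman--Ruzsa theorem applies. It gives a subspace $W\subset\F_3^{2n}$ with $\dim W\le n+C\Delta$, one of whose cosets contains $U_L\bmod3$ with probability at least $e^{-C\Delta}$. Now $U_L$ is $w_1$ plus an independent vector. So some coset $\mathcal C$ of $W$ satisfies $\P(w\in\mathcal C)\ge e^{-C\Delta}$.

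\medskip\noindent\emph{Step 4: proof of (a).}
The projection of $\mathcal C$ on the $s$-coordinates has $p$-measure at least $e^{-C\Delta}$. By Lemma \ref{l1}, its dimension is at least $n-C\Delta$. The kernel of this projection in $W$ therefore has dimension at most $C\Delta$. Consequently $\mathcal C$ is covered by at most $3^{C\Delta}$ graphs of affine maps $\F_3^n\to\F_3^n$. One of these maps satisfies $\P(y=Ms+b\bmod3)\ge e^{-C\Delta}$. The set $\mathcal E$ of Lemma \ref{l2} then has $p(\mathcal E)\ge e^{-C\Delta}$. That lemma and the pigeonhole principle prove (a).

\medskip\noindent\emph{Step 5: proof of (b).}
Let $\sigma(s)=Ms+b$ and $\sigma'(s)=M's+b'$. The constants cancel in differences, so $U_{L_0}=(V,MV)$ and $U'_{L_0}=(V',M'V')$, where $V,V'$ are sums as in Lemma \ref{l3}. Hence
\[
[U_{L_0},U'_{L_0}]=V^\top\Lambda V',\qquad \Lambda=I-M^\top M'.
\]
Let $r$ be the rank of $\Lambda$ over $\F_3$. By \eqref{bias}, \eqref{lind} and Lemma \ref{l3}, we have $e^{-\Delta}\le q^{n-r/2}q^{C\Delta-n}$. Thus $r\le C\Delta$.

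Both $M$ and $M'$ have rank at least $n-r$. They therefore differ from $P_\sigma$ and $P_{\sigma'}$, respectively, in at most $r$ rows. So $Q=P_\sigma^\top P_{\sigma'}$ satisfies $\rank(I-Q)\le3r$ over $\F_3$. A signed cycle of $Q$ of length $t\ge2$ contributes at least $t-1$ to this rank, and a diagonal entry $-1$ contributes $1$. Hence $Q$ differs from $I$ in at most $6r$ rows, and $P_\sigma$ differs from $P_{\sigma'}$ in at most $6r$ rows. It follows that $\dist(\sigma(v),P_{\sigma'}v)\le7r$. \qed

\subsection{Halving the distance to the truth}

Let $S=(2x_{ij}-1)$. Its rows $s_i$, regarded as column vectors, are independent with $\kappa$-product laws $p_i$. Fix $\delta\in(0,1/4]$ such that
\begin{equation}\label{delta}
e^{h(\delta)}\le(1-\kappa^2)^{-1/4}.
\end{equation}
Put $\delta_u=\delta/\{2(u+1)^2\}$ for $u=0,1,\dots$, so that $\sum_u\delta_u<\delta$.

\begin{proposition}\label{p1}
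Assume Conditions \ref{c1} and \ref{c2}. Fix a set $R$ of at least $m/2$ rows and an integer $u\ge0$ with $F:=2^{-u}n\ge n^{1/5}$. The following holds with probability at least $1-e^{-2m}$. For every $Y\in\{\pm1\}^{R\times n}$ with
\[
YY^\top=S_RS_R^\top,\qquad \max_{i\in R}\dist(y_i,s_i)\le F,
\]
there is a signed permutation matrix $P$ such that $\dist(y_i,Ps_i)\le F/2$ for at least $(1-\delta_u)|R|$ rows $i\in R$.
\end{proposition}

\begin{proof}
Suppose that the statement fails on an event of probability more than $e^{-2m}$. Condition on this event, and choose a counterexample $Y$ as a function of $S_R$. All probabilities below refer to the conditional law. Put $w_i=(s_i,y_i)$. Then $[w_i,w_{i'}]=0$ always, and the law of $S_R$ has Kullback--Leibler divergence at most $2m$ from $\bigotimes_ip_i$. The volume bound for Hamming balls gives
\[
H(y_i\mid s_i)\le F\log(en/F)\le H_0:=(u+1)F,
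\]
where $H$ is the Shannon entropy.

\medskip\noindent\emph{Step 1: revealing a few rows.}
Let $\varepsilon\in(0,1/8]$ be chosen below, with $\varepsilon\ge c/\log^3n$. Put $T=\lceil\varepsilon m\rceil$, so that $T\le2\varepsilon m\le m/4$. Take an independent uniform ordering $i_1,i_2,\dots$ of $R$. All information quantities are conditional on this ordering. Let $Z_t=(i_1,\dots,i_t,w_{i_1},\dots,w_{i_t})$.

Let $t\le T$, $A=\{i_1,\dots,i_t\}$ and $B=R\setminus A$. By the chain rule, the expected divergence of the law of $S_B$ given $Z_t$ from $\bigotimes_{i\in B}p_i$ is at most
\[
2m+I(S_B;Y_A\mid S_A)\le2m+tH_0 .
\]
Divergence from a product law is at least the sum of the marginal divergences. Since $|B|\ge m/4$,
\begin{equation}\label{def}
\E\,\mathrm{KL}\big(\mathcal L(s_{i_{t+1}}\mid Z_t)\,\|\,p_{i_{t+1}}\big)\le D:=8+8\varepsilon H_0 .
\end{equation}
Next let $\eta_t=H(w_{i_{t+1}}\mid Z_t)$. By symmetry of the ordering,
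\[
I_t:=I(w_{i_{t+1}};w_{i_{t+2}}\mid Z_t)=\eta_t-\eta_{t+1}.
\]
Therefore
\[
\sum_{t<T}I_t=I(w_{i_{T+1}};Z_T)\le I(s_{i_{T+1}};Z_T)+H_0\le D+H_0\le3H_0 .
\]
Fix $t<T$ with $I_t\le3H_0/(\varepsilon m)$. Write $i=i_{t+1}$, $i'=i_{t+2}$ and $Z=Z_t$.

\medskip\noindent\emph{Step 2: partitioning the values of a row.}
Put $C_2=C_1(2C_1+2)$ and $\Delta=F/(2C_2)$. Then $\Delta\ge n^{1/10}\ge\log n$ for large $n$. Given $Z$ and $i$, let $\mu$ be the law of $w_i$, and let $\mu^s$ be its $s$-marginal. Call $(s,y)$ \emph{regular} if $\mu^s(s)\le e^\Delta p_i(s)$. The negative part of a log-likelihood ratio has mean at most $1$. So by \eqref{def} and Markov's inequality, $w_i$ is irregular with probability at most $(D+1)/\Delta$.

Partition the regular points greedily. As long as the graph of some coordinate map $\sigma$ contains remaining points of total $\mu$-mass at least $e^{-(2C_1+1)\Delta}$, remove these points and call them a \emph{block} with map $\sigma$. Call what is finally left the \emph{remainder}. Do the same for the law $\mu'$ of $w_{i'}$, by a rule that depends only on $(Z,i')$.

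Call $(w,w')$ \emph{good} if $w$ and $w'$ lie in blocks whose maps satisfy
\[
\max_v\dist(\sigma(v),P_{\sigma'}v)\le F/2 .
\]
Let $\mathcal B$ be the set of pairs that are both regular, are not good, and have $[w,w']=0$. We claim that
\begin{equation}\label{prod}
(\mu\otimes\mu')(\mathcal B)\le3n^{-1/100}.
\end{equation}

Consider first the pairs with $w$ in the remainder and $w'$ regular. If either set has mass below $1/n$, they contribute at most $1/n$. Otherwise, condition on the two sets. The $s$-marginals are then bounded by $e^{2\Delta}p_i$ and $e^{2\Delta}p_{i'}$. Moreover, every graph of a coordinate map has conditional probability less than $ne^{-(2C_1+1)\Delta}\le e^{-2C_1\Delta}$ for $w$. By Theorem \ref{t3}(a), applied with $2\Delta$, these pairs contribute at most $n^{-1/100}$. The same holds with $w$ and $w'$ interchanged.

Finally, condition on a pair of blocks that is not good. The $s$-marginals then have density at most $e^{(2C_1+2)\Delta}$. Since $C_1(2C_1+2)\Delta=F/2$, Theorem \ref{t3}(b) shows that $[w,w']=0$ has conditional probability less than $n^{-1/100}$. Summing over such pairs of blocks proves \eqref{prod}.

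\medskip\noindent\emph{Step 3: returning to the joint law.}
Let $a=\P((w_i,w_{i'})\in\mathcal B)$. By \eqref{prod} and the data processing inequality,
\[
I_t\ge a\log\big(a\,n^{1/100}/3\big)-a .
\]
Considering separately the cases $a\le n^{-1/200}$ and $a>n^{-1/200}$, we obtain $a\le n^{-1/200}+300I_t/\log n$. Since $[w_i,w_{i'}]=0$ always, the pair fails to be good with probability at most $a+2(D+1)/\Delta$.

Define $P=P_{\sigma'}$ if $w_{i'}$ lies in a block with map $\sigma'$, and $P=I$ otherwise. This matrix is determined by $(S_R,i_1,\dots,i_t,i')$. Given these, $i$ is uniform on all but $t+1\le4\varepsilon|R|$ rows of $R$. For a good pair, $\dist(y_i,Ps_i)\le F/2$. Hence for some realisation, the fraction of rows of $R$ with $\dist(y_i,Ps_i)>F/2$ is at most
\[
4\varepsilon+\frac{2(D+1)}\Delta+n^{-1/200}+\frac{900H_0}{\varepsilon m\log n}
\le C_3\Big\{\varepsilon(u+1)+n^{-1/200}+\frac{2^{-u}(u+1)}{\varepsilon C_0}\Big\}.
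\]
Here $C_3\ge1$ depends only on $\kappa$, and we used Condition \ref{c2}. Choose
\[
\varepsilon=\frac{\delta_u}{8C_3(u+1)},\qquad
C_0\ge256\,C_3^2\,\delta^{-2}\max_{v\ge0}2^{-v}(v+1)^6 .
\]
Because $u\le2\log n$, this $\varepsilon$ is admissible, and each of the three terms is at most $\delta_u/8$ for large $n$. This contradicts the choice of $Y$ as a counterexample.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

The next lemma removes the errors left by Proposition \ref{p1}. Part (i) is a coin-weighing bound as in \cite{ER}, and part (ii) is a simple case of the argument in \cite{Odlyzko}.

\begin{lemma}\label{l4}
Assume Conditions \ref{c1} and \ref{c2}. With probability at least $1-e^{-cm}$, the following hold for every set $R$ of at least $(1-\delta)m$ rows.
\begin{enumerate}
\item[(i)] $S_Rd\ne0$ for every nonzero $d\in\{0,\pm1\}^n$.
\item[(ii)] If $|J|\le\sqrt n$, the only sign vectors in the column space of $S_{R,J}$ are its columns and their negatives.
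\item[(iii)] If $Y\in\{\pm1\}^{R\times n}$, $YY^\top=S_RS_R^\top$ and $\max_{i\in R}\dist(y_i,s_i)\le n^{1/5}$, then $Y$ and $S_R$ differ in at most $\sqrt n$ columns.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{delta}, there are at most $(1-\kappa^2)^{-m/4}$ sets $R$. Note also that $\sqrt n\log(mn)=o(m)$.

(i) There are $e^{o(m)}$ vectors $d$ with at most $\sqrt n$ nonzero entries. For each of them and each $R$, Lemma \ref{l1} gives $\P(S_Rd=0)\le(1-\kappa^2)^{m/2}$. For any other $d$, the Berry--Esseen inequality gives $\P(s_i^\top d=0)\le Cn^{-1/4}$. These vectors contribute at most $3^n2^m(Cn^{-1/4})^{m/2}$, which is at most $e^{-m}$ if $C_0\ge30$ and $n$ is large.

(ii) Suppose that $y=S_{R,J}a$ is another sign vector. After shrinking $J$, we may assume that the columns are independent, that all entries of $a$ are nonzero, and that $|J|\ge2$. Choose $B\subset R$ with $|B|=|J|$ and $S_{B,J}$ invertible. There are $e^{o(m)}$ choices of $(J,B,y_B)$. Each choice, together with $S_B$, determines $a$.

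Condition on $S_B$. The four sums $\pm a_j\pm a_l$ take at least three values. So each other row has inner product $\pm1$ with $a$ with probability at most $1-\kappa^2$. At least $m/2$ such rows must do so. A union bound proves (ii).

(iii) Let $E=(S_R-Y)/2$, with rows $e_i\in\{0,\pm1\}^n$. Equality of the Gram matrices is equivalent to
\begin{equation}\label{lin}
s_i^\top e_l=-e_i^\top(s_l-2e_l),\qquad i,l\in R .
\end{equation}
Fix a matrix $E$ of rank at least $r=\lceil n^{1/4}\rceil$, and a set $B$ of $r$ independent rows of $E$. Given $S_B$, the equations \eqref{lin} with $l\in B$ confine each $s_i$, $i\in R\setminus B$, to an affine subspace of codimension $r$. By Lemma \ref{l1}, they all hold with probability at most $(1-\kappa)^{rm/2}$.

There are at most $2^m(2n+1)^{mn^{1/5}}$ pairs $(R,E)$. Hence, outside an event of probability at most $e^{-m}$, every solution $E$ has rank below $r$. Its nonzero columns lie in the union of the supports of a row basis. There are thus at most $n^{1/4}n^{1/5}\le\sqrt n$ of them.
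\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Work on the event where Lemma \ref{l4} holds, Proposition \ref{p1} holds for all $R$ and $u$, and $X$ has no zero column. Its complement has probability at most
\[
e^{-cm}+2^m(2\log n)e^{-2m}+n(1-\kappa)^m\le e^{-c'm}.
\]
Let $X'X'^\top=XX^\top$. Add zero columns to $X'$ until it has $n$ columns, and put $Y=(2x'_{ij}-1)$. The diagonal of the projection gives the row sums, so
\[
Y\mathbf 1=S\mathbf 1,\qquad YY^\top=SS^\top .
\]

Start with $u=0$ and all rows, and apply Proposition \ref{p1} repeatedly. After each step, discard the exceptional rows and replace $Y$ by $YP$. This preserves the Gram matrix, and the remaining rows are then within half the previous distance of the rows of $S$. Since $\sum_u\delta_u<\delta$, we end with a set $R$ of at least $(1-\delta)m$ rows on which $\dist(y_i,s_i)\le n^{1/5}$.

By Lemma \ref{l4}(iii), $Y_R$ and $S_R$ agree outside a set $J$ of at most $\sqrt n$ columns. Hence $Y_{R,J}Y_{R,J}^\top=S_{R,J}S_{R,J}^\top$, and the two matrices have the same column space. The columns of $S_{R,J}$ are linearly independent. Otherwise, by (ii), two of them would agree up to sign, contrary to (i). So the columns of $Y_{R,J}$ are also independent, and by (ii) they form a signed permutation of the columns of $S_{R,J}$.

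After one more signed permutation, we have $Y_R=S_R$. For each row $i\notin R$, the Gram identity now gives $S_R(s_i-y_i)=0$. By (i), $y_i=s_i$.

The original $Y$ therefore equals $SP$ for a signed permutation matrix $P$. The row sums give $S(P\mathbf 1-\mathbf 1)=0$, so $P\mathbf 1=\mathbf 1$ by (i). Thus $P$ is a permutation matrix and $X'=XP$. Since $X$ has no zero column, no column was added to $X'$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

Let $\mathcal G$ be the set of symmetric integer matrices whose entries are within $\sqrt n\log n$ of those of $\E G$. Each entry of $G$ is a sum of $n$ independent binary variables, and $m\le4n$. Hoeffding's inequality gives $\P(G\in\mathcal G)\to1$. Moreover,
\[
\log|\mathcal G|\le\frac{m(m+1)}2\log(2\sqrt n\log n+1)\le\{1-\epsilon/4+o(1)\}\,\bar hmn .
\]
Let $\mathcal T$ be the set of binary matrices that have probability at most $\exp\{-\bar hmn+(mn)^{2/3}\}$. Chebyshev's inequality gives $\P(X\in\mathcal T)\to1$.

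A function of $G$ is correct for at most $n!\,|\mathcal G|$ matrices with projection in $\mathcal G$, and $\log n!=o(mn)$. Its probability of success is therefore at most
\[
o(1)+\exp\{-(\epsilon/4-o(1))\,\bar hmn\}=o(1).\qquad\qed
\]

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{co1}]
By transposition we may assume that $m\ge n$, so that Condition \ref{c2} holds. By Theorem \ref{t1}, a competitor is a column permutation of $X$. It remains to show that no permutation $\pi\ne\mathrm{id}$ preserves $X^\top X$.

If $\rank X<0.9n$, then some $\lfloor0.9n\rfloor$ columns span the others. By Lemma \ref{l1}, this has probability at most $2^n(1-\kappa)^{0.01n^2}$.

Suppose that $\pi$ moves $t$ points. Taking alternate points on its cycles, choose a set $T$ with $\pi(T)\cap T=\emptyset$ and $t/5\le|T|\le n/4$. Let $A=\{a:a\notin T,\ \pi(a)\notin T\}$, so that $|A|\ge n/2$. Denote the columns of $X$ by $x^j$. If $\pi$ preserves $X^\top X$, then
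\[
(x^j)^\top x^a=(x^{\pi(j)})^\top x^{\pi(a)},\qquad j\in T,\ a\in A .
\]
The right side involves only columns outside $T$. Condition on those columns. If $\rank X\ge0.9n$, the columns in $A$ have rank at least $0.4n$. Whenever they have this rank, Lemma \ref{l1} bounds the conditional probability of the equations by $(1-\kappa)^{0.4n|T|}$. At most $n^t$ permutations move $t$ points, and $\sum_{t\ge2}n^t(1-\kappa)^{0.08nt}\le e^{-cn}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co2}]
By Theorem \ref{t1}, a competitor has the form $XP$ for a permutation matrix $P$. Let $\mathbf 1_v$ be the indicator vector of the events of type $v$, and put $d=P\mathbf 1_v-\mathbf 1_v\in\{0,\pm1\}^n$. Equality of the counts gives $Xd=0$. Since $\mathbf 1^\top d=0$, also $Sd=0$. By Lemma \ref{l4}(i), $d=0$. Hence $P$ preserves every type.
\end{proof}

\end{document}
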